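# Shuffled AdaGrad Provably Regularizes the Nuclear Norm of Its Gradient Matrix

Claude

*Autonomous unpublished manuscript*

## Abstract

Huang et al. (2020) analyze shuffled full-matrix AdaGrad through the matrix whose columns are the gradients of one epoch, and they treat its singular values as given. We ask what the algorithm itself does to these singular values, and find that it penalizes their sum. For real-analytic losses and any fixed learning rate, almost every bounded run with nondegenerate second moments converges to a single critical point. This point satisfies a first-order condition for minimizing the nuclear norm of the gradient matrix without increasing the loss. The gradient norm, averaged over $T$ epochs, equals $(C+o(1))T^{-1/2}$, where $C$ is an explicit multiple of the slope of that nuclear norm. Diagonal and scalar AdaGrad obey the same law with the $\ell_{2,1}$ and Frobenius norms. SHAdaGrad, the variant introduced by Huang et al., keeps an $\tilde O(T^{-1/2})$ rate, but on a polynomial problem in three variables its iterates almost surely fail to converge. A second example shows that nondegeneracy cannot be dropped.

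## 1 Introduction

Training a model on $n$ samples leads to the problem
$$\min_{x\in\mathbb R^d} f(x)=\frac1n\sum_{i=1}^n f_i(x),$$
with smooth and possibly non-convex $f_i$. The usual solvers reshuffle the samples in each epoch and rescale the steps by accumulated second moments, as AdaGrad [2] does.

Huang, Zhou, Xu, Wang and Li [1] studied this combination through the matrix $H_t$ of the mini-batch gradients of epoch $t$. They added a ridge proportional to the trace to full-matrix AdaGrad and called the result SHAdaGrad. Assuming that $H_t$ stays well conditioned, they derived an $O(\ln T/\sqrt T)$ bound on a weighted average of the gradient norms.

However, $H_t$ is produced by the algorithm. When minimizers are not isolated, the iterate can move among them and change $H_t$ at no cost in loss. This suggests the question studied here:

> Does shuffled AdaGrad steer the spectrum of its own gradient matrix, and if so, toward what?

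Existing convergence arguments do not answer it, for two reasons. The effective step size has order $t^{-1/2}$, so shuffling displaces the iterate by order $1/t$ per epoch, which is not summable. Moreover, the normalized preconditioner also changes by order $1/t$ per epoch. It can be treated neither as frozen nor as being in equilibrium.

We show that these two slow motions descend one potential, whose minimum over the preconditioner is the nuclear norm. Our contributions are as follows.

- We prove that full-matrix, diagonal and scalar AdaGrad converge almost surely on bounded, nondegenerate runs, and we identify the regularizer that selects the limit (Theorem 5.2 and Corollary 5.3). The critical set may be singular, and the learning rate need not be small.
- We find the exact constant in the $\ln T/\sqrt T$ rate. For analytic losses and bounded iterates, we also prove the bound of [1] without its condition-number assumption (Theorem 5.1). As Section 3 explains, that assumption cannot hold for all epochs.
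- We show that SHAdaGrad can fail to converge for every value of its ridge parameter, although it interpolates between two convergent methods (Theorem 6.1). We also show that singular second moments can stall the regularization (Theorem 6.2).

## 2 Related Work

**Analysis of adaptive gradient methods.** For smooth non-convex losses, reshuffled AdaGrad has an $\tilde O(T^{-1/4})$ bound on the gradient norm [3]. Convergence of AdaGrad's iterates is known for convex losses with exact gradients [4, 5]. The variational formula for $\operatorname{tr}X^{1/2}$ used below is classical. It underlies regret analysis [2, 6] and reweighted least squares for low-rank recovery [7]. Our joint treatment of full, diagonal and scalar preconditioners follows [6, 8].

**Analysis of random shuffling.** Shuffled SGD has an $O(T^{-1/3})$ bound [9]. Its iterates converge under the Łojasiewicz inequality for steps $t^{-\gamma}$ with $1/2<\gamma\le1$ [10]. Mordukhovich and Pérez-Aros [11] extend this theory and give a nonconvergent smooth example at $\gamma=1/2$, the exponent that AdaGrad generates. For strongly convex losses, the exact asymptotic bias of averaged reshuffled SGD was found in [12].

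**Implicit regularization.** Smith et al. [13] observed that averaging one epoch of SGD over the batch order produces the gradient of the gradient variance; see also [14], and [15] for Adam. Lemma 4.1 is their computation with a preconditioner. Closest in conclusion is the work of Li, Wen and Lyu [16]. They approximate adaptive methods near a manifold of minimizers as $\eta\to0$, with independent sampling. Under label noise they obtain the regularizer $\operatorname{tr}(\operatorname{Diag}(\nabla^2f)^{1/2})$ for Adam. Our theorem concerns the limit of the discrete algorithm at fixed $\eta$, and needs no relation between the noise and the Hessian.

| Work | Method | Main assumptions | Conclusion |
|---|---|---|---|
| [3] | reshuffled AdaGrad | smoothness, affine variance | rate $\tilde O(T^{-1/4})$ |
| [1] | SHAdaGrad | $H_t$ well conditioned | rate $O(\ln T/\sqrt T)$ while this lasts |
| [10] | shuffled SGD, $\gamma>1/2$ | Łojasiewicz, bounded iterates | iterates converge |
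| [16] | Adam and relatives | manifold, label noise, $\eta\to0$ | regularizer of a limiting equation |
| Here | reshuffled AdaGrad | analytic, bounded nondegenerate run | iterates converge; regularizer; exact rate |

## 3 Notation and Preliminaries

**Notation of objective functions.** The gradient matrix at $x$ is $J(x)=[\nabla f_1(x),\dots,\nabla f_n(x)]$. Its nuclear norm $\|J\|_*$ is the sum of its singular values. For a batch $B$, $f_B$ is the average of $f_i$ over $i\in B$.

**Notation of random shuffling.** Epoch $t$ uses an ordered partition $(B_1^t,\dots,B_m^t)$ of the samples into $m\ge2$ batches of size $b=n/m$. *Random shuffling* means that these partitions are independent and uniform. For a uniform batch $B$, put
$$\Sigma(x)=m\,\mathbb E\big[\nabla f_B\nabla f_B^\top\big]=\frac{n-b}{b^2(n-1)}JJ^\top+\frac{m^2(b-1)}{n-1}\nabla f\nabla f^\top .$$
Thus $\Sigma=JJ^\top$ if $m=n$. For every $m$, $\Sigma$ is a fixed multiple of $JJ^\top$ on the critical set of $f$.

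**Notation of optimization methods.** Fix a starting point, a learning rate $\eta>0$, and $\delta,\beta\ge0$. With $g_i^t=\nabla f_{B_i^t}(x_i^t)$, the update is
$$G_{i,t}=G_{i-1,t}+\mathcal L(g_i^tg_i^{t\top})+\tfrac{\beta}{m}I,\qquad x_{i+1}^t=x_i^t-\eta\,G_{i,t}^{-1/2}g_i^t .$$
Here $G_{0,1}=\delta I$, $G_{0,t+1}=G_{m,t}$ and $x_1^{t+1}=x_{m+1}^t$. A pseudoinverse is used if $G_{i,t}$ is singular. Standard AdaGrad has $\beta=0$. We write
$$x_t=x_1^t,\qquad H_t=[g_1^t,\dots,g_m^t],\qquad S_t=G_{0,t}/t,$$
$$\Lambda(x)=\mathcal L(\Sigma(x))+\beta I,\qquad R(x)=\operatorname{tr}\Lambda(x)^{1/2}.$$

| Method | $\mathcal L(X)$ | Regularizer $R$ when $m=n$, $\beta=0$ |
|---|---|---|
| full-matrix | $X$ | nuclear norm of $J$ |
| diagonal | $\operatorname{Diag}X$ | sum of the Euclidean norms of the rows of $J$ |
| scalar | $(\operatorname{tr}X/d)I$ | $\sqrt d$ times the Frobenius norm of $J$ |
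| SHAdaGrad | $X+(\operatorname{tr}X/\Gamma)I$, $\Gamma>0$ | none in general (Theorem 6.1) |

For the first three methods, $\mathcal L$ is the orthogonal projection onto a space $\mathcal A$ of symmetric matrices. We call these the *projection methods*. As in [1], $\mathbb E_\tau$ denotes the average over $\tau\in\{1,\dots,T\}$ with weights proportional to $\tau^{-1/2}$.

**Main assumptions.** The following holds throughout.

**Assumption 1.** Each $f_i$ is real analytic on $\mathbb R^d$.

This covers matrix factorizations, and networks with tanh, softplus or GELU activations under squared or cross-entropy loss.

**Definition 1.** A run is *regular* if $\sup_t\|x_t\|<\infty$ and $\liminf_t\lambda_{\min}(S_t)>0$.

**Lemma 3.1.** *For all four methods:*

1. *If $\beta>0$, every bounded run is regular. Under random shuffling, almost every bounded run with $\Lambda\succ0$ at all its limit points is regular.*
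2. *Let $\{f\le F\}$ be compact and $f(x_1)<F$. Suppose that $\beta>0$, or that $m=n$ and $\Lambda\succ0$ on $\{f\le F\}$. Then for all small $\eta$, every run is regular and $\sup_tf(x_t)<F$.*

With $\beta=0$, the condition $\Lambda\succ0$ means that $J$ has no zero row for diagonal AdaGrad. For full-matrix AdaGrad it means that $J$ has rank $d$, which allows $m\ll d<n$.

The rejection step and step-size restriction of [1] enforce $\|H_t\|_F^2\ge c_\sigma^2m^2/(16n)$, where $c_\sigma^2$ is a lower bound on the gradient variance. So every bounded run of their algorithm is regular. Their further assumption, that $H_t^\top H_t$ has condition number at most $c_\kappa$, implies
$$\Big\|\frac1mH_t\mathbf 1\Big\|^2\ge\frac{\lambda_{\min}(H_t^\top H_t)}m\ge\frac{\|H_t\|_F^2}{m^2c_\kappa}\ge\frac{c_\sigma^2}{16nc_\kappa}.$$
Since $H_t\mathbf 1/m=\nabla f(x_t)+O(t^{-1/2})$, this keeps the gradient away from zero. Their theorem therefore bounds how long the assumption can last, and does not give an asymptotic rate. We do not use that assumption.

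## 4 Core Idea: A Joint Potential for the Iterate and the Second Moments

This section answers two questions.

1. What moves the iterate once the gradient is small?
2. Why does that motion stop?

### 4.1 Shuffling Leaves a Drift as Slow as the Second Moments

Set
$$c=\frac{\eta}{2m},\qquad u(x,S)=\tfrac12\nabla_x\operatorname{tr}\big(S^{-1/2}\Sigma(x)\big).$$

**Lemma 4.1.** *On every regular run of any of the four methods,*
$$x_{t+1}-x_t=-\frac{\eta m}{t}S_t^{-1/2}\Big(\sqrt t\,\nabla f(x_t)+c\,u(x_t,S_t)\Big)+\frac{\xi_t}{t}+O\Big(\frac{\|\nabla f(x_t)\|}{t}+t^{-3/2}\Big),\tag{1}$$
$$S_{t+1}-S_t=\frac{\Lambda(x_t)-S_t}{t}+\frac{\zeta_t}{t}+O(t^{-3/2}).\tag{2}$$
*The terms $\xi_t,\zeta_t$ depend only on the $t$-th partition and, continuously, on $(x_t,S_t)$. They have mean zero over a uniform partition.*

Once $\|\nabla f(x_t)\|$ has order $t^{-1/2}$, both variables move on the time scale $\ln t$.

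### 4.2 The Two Motions Descend the Same Potential

For a projection method and a positive definite $S\in\mathcal A$, define
$$\Psi(x,S)=\tfrac12\operatorname{tr}\big(S^{-1/2}\Lambda(x)\big)+\tfrac12\operatorname{tr}S^{1/2}=R(x)+\tfrac12\big\|S^{-1/4}\big(\Lambda(x)^{1/2}-S^{1/2}\big)\big\|_F^2 .$$

**Lemma 4.2.** *For a projection method,*
$$\nabla_x\Psi=u(x,S),\qquad \nabla_S\Psi=\tfrac12\mathcal D_S[S-\Lambda(x)],$$
*where $\mathcal D_S$ is a self-adjoint positive definite operator on $\mathcal A$, continuous in $S$. If $\Lambda(x)\succ0$, then $\nabla R(x)=u(x,\Lambda(x))$.*

Hence (1) and (2) together form a preconditioned stochastic gradient step, of size $1/t$, on $\sqrt t\,f(x)+c\,\Psi(x,S)$. The first identity uses $\mathcal L(S^{-1/2})=S^{-1/2}$, which fails for SHAdaGrad.

The weight on $f$ diverges, so we need a Łojasiewicz inequality that is uniform in that weight.

**Lemma 4.3.** *Let $F_0,F_1$ be analytic near a compact semialgebraic set $K\subset\mathbb R^N$. Put $U_s=F_0+sF_1$ and fix $\ell\in\mathbb R$. There are $\theta\in(1/2,1)$ and $a,h_0>0$ such that*
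$$|U_s(z)-\ell|\le\|\nabla U_s(z)\|^{1/\theta}+s^{-a}$$
*whenever $z\in K$, $s\ge1$ and $|U_s(z)-\ell|<h_0$.*

## 5 Shuffled AdaGrad Converges and Its Regularizer Determines the Rate

The first result needs no randomness.

**Theorem 5.1.** *Consider a regular run of any of the four methods, with arbitrary partitions. There are a critical value $f_\infty$ of $f$ and an $a>0$ such that*
$$|f(x_t)-f_\infty|=O(t^{-1/2-a}),\qquad\sum_{t\le T}\|\nabla f(x_t)\|^2=O(\ln T).$$
*In particular, $\mathbb E_\tau\|\nabla f(x_\tau)\|=O(\ln T/\sqrt T)$.*

The constants depend on the run, so this is not a worst-case bound over a function class. The proof also applies to shuffled SGD with steps $t^{-1/2}$. What distinguishes the adaptive methods is the regularizer in our main theorem.

**Theorem 5.2.** *Run a projection method with random shuffling and any $\eta>0$. Almost surely on the event that the run is regular, the following hold.*

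1. *The iterates converge to a critical point $x^*$ of $f$, and $S_t\to\Lambda(x^*)\succ0$.*
2. *The rescaled gradient converges in mean square over epochs:*
$$\frac1T\sum_{t\le T}\Big\|\sqrt t\,\nabla f(x_t)+\frac{\eta}{2m}\nabla R(x^*)\Big\|^2\longrightarrow0 .$$
3. *The averaged gradient norms satisfy*
$$\frac1T\sum_{t\le T}\|\nabla f(x_t)\|=\frac{\frac\eta m\|\nabla R(x^*)\|+o(1)}{\sqrt T},\qquad \mathbb E_\tau\|\nabla f(x_\tau)\|=\Big(\frac{\eta}{4m}\|\nabla R(x^*)\|+o(1)\Big)\frac{\ln T}{\sqrt T}.$$

So the order $\ln T/\sqrt T$ is exact whenever $\nabla R(x^*)\neq0$, and the logarithm comes from the weights in $\mathbb E_\tau$.

Part 2 provides points $y_k\to x^*$ and multipliers $\lambda_k>0$ with
$$\nabla R(x^*)+\lambda_k\nabla f(y_k)\to0.\tag{3}$$
This is the asymptotic Karush–Kuhn–Tucker condition for minimizing $R$ subject to $f\le f(x^*)$. It has the following concrete forms.

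**Corollary 5.3.** *Let $x^*$ be the limit in Theorem 5.2.*

1. *If $x^*$ lies on a smooth manifold $M$ of critical points with $T_{x^*}M=\ker\nabla^2f(x^*)$, then $x^*$ is a critical point of $R|_M$.*
2. *If $v$ is a continuous vector field with $\langle v,\nabla f\rangle\equiv0$, then $\langle v(x^*),\nabla R(x^*)\rangle=0$.*
3. *If $f$ is convex, then $\langle\nabla R(x^*),y-x^*\rangle\ge0$ for every minimizer $y$ of $f$. If also each $f_i$ is quadratic, not necessarily convex, then $x^*$ minimizes $R$ globally over $\arg\min f$.*

For example, take diagonal AdaGrad with $\beta=0$ on a diagonal linear network $f_i(p,q)=\ell_i(p\odot q)$. Then $R=\sum_j(|p_j|+|q_j|)\varsigma_j$, where $\varsigma_j$ depends only on $p\odot q$ and is positive at the limit. Applying part 2 to the rescaling symmetries gives $|p_j^*|=|q_j^*|$. Almost every regular run therefore ends exactly balanced, whereas gradient flow preserves $p_j^2-q_j^2$.

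## 6 Counterexamples

SHAdaGrad becomes full-matrix AdaGrad as $\Gamma\to\infty$. After rescaling $\eta$, it becomes scalar AdaGrad as $\Gamma\to0$. Convergence fails for every value in between.

**Theorem 6.1.** *Let $f=(\rho^2-1)^2+w^2$ in cylindrical coordinates $(\rho,\phi,w)$ on $\mathbb R^3$. For every $\Gamma>0$ there are polynomials $f_1,\dots,f_{14}$ with average $f$ and the following property. Let $m=n=14$, $\beta=0$ and $f(x_1)<1$, and let $\eta$ be small enough. Then every run of each of the four methods is regular. Under random shuffling, the three projection methods almost surely converge, and SHAdaGrad almost surely does not.*

The rejection step of [1] never rejects when $m=n$, so the theorem applies to their algorithm as stated.

Next, boundedness alone does not give Corollary 5.3, even when $R$ is analytic. On $\mathbb R^2$ take $f_{1,2}(y,w)=\pm(w+y^2/2)$. Every point minimizes $f\equiv0$, and $\|J\|_*=\sqrt{2(1+y^2)}$ is stationary only where $y=0$.

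**Theorem 6.2.** *Run full-matrix AdaGrad on this problem with $m=2$, $\delta=1$ and $\beta=0$, starting from $|y_1|<1$. For every $\epsilon>0$, all sufficiently small $\eta$, and every sequence of orders, the iterates converge to a point with $|y^*-y_1|\le\epsilon$.*

## 7 Conclusion

Under random shuffling, AdaGrad's iterate and second moments jointly descend a variational form of a norm of the gradient matrix. This yields convergence, a condition that selects the limit, and the exact rate. Both the projection structure and nondegeneracy matter. We have not characterized the limits of full-matrix AdaGrad with $\beta=0$ and $d\ge n$, and Theorem 6.2 shows that a different answer is needed there.

## A Notation for the Appendix

Let $\mathcal F_t$ be generated by the partitions before epoch $t$. Then $z_t=(x_t,S_t)$ is $\mathcal F_t$-measurable and takes finitely many values. Write $Q_t=S_t^{-1/2}$. Auxiliary quantities involving $Q_t$ are set to zero when $S_t$ is singular.

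All four methods satisfy $\mathcal L(gg^\top)\succeq gg^\top/d$, so every step has length at most $\eta\sqrt d$. On a regular run, the inner iterates and gradients are therefore bounded. For some $N$ and all large $t$, $z_t$ lies in the compact convex set
$$K=\{(x,S):\|x\|\le N,\ N^{-1}I\preceq S\preceq NI\},$$
where $S$ ranges over $\mathcal A$ for a projection method.

Unless stated otherwise, estimates hold for large $t$. Positive constants $C,\kappa$ and implied constants may depend on the run, but not on $t$.

## B Existing Lemmas

**Lemma B.1** ([17, §12.13]). *Let $X_t$ be square integrable and $\mathcal F_{t+1}$-measurable, with $\mathbb E[X_t\mid\mathcal F_t]=0$. Then $\sum X_t$ converges almost surely on the event $\sum\mathbb E[\|X_t\|^2\mid\mathcal F_t]<\infty$.*

**Lemma B.2** (Chung; see [18, §2.2]). *If $u_k\ge0$ and $u_{k+1}\le(1-\kappa k^{-s})u_k+C/k$ for large $k$, where $0<s<1$, then $u_k=O(k^{s-1})$.*

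**Lemma B.3** (see [19]). *The functions definable in the structure $\mathbb R_{\rm an}$ include analytic functions restricted to compact semialgebraic subsets of their domains. Definability is preserved by first-order definitions, including infima and limits. Moreover:*

1. *A definable family of nonempty sets has a definable selection.*
2. *A definable function of one variable is $C^1$ and monotone on each of finitely many intervals, which cover its domain up to finitely many points. The number of intervals is uniformly bounded in a definable family.*
3. *As $h\downarrow0$, a definable function is either eventually zero or asymptotic to $Ah^r$, with $A\ne0$ and $r\in\mathbb Q$.*

## C Important Lemmas

**Proof of Lemma 4.1.** Let $\bar g_i$ and $A_i$ be the gradient and Hessian of $f_{B_i^t}$ at $x_t$. Since $G_{i,t}=tS_t+O(1)$, we have $G_{i,t}^{-1/2}=t^{-1/2}Q_t+O(t^{-3/2})$. Each step is $O(t^{-1/2})$, so Taylor's formula gives
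$$x_i^t-x_t=-\frac{\eta}{\sqrt t}Q_t\sum_{j<i}\bar g_j+O(t^{-1}),\qquad g_i^t=\bar g_i-\frac{\eta}{\sqrt t}A_iQ_t\sum_{j<i}\bar g_j+O(t^{-1}).$$
Summing the steps and using $\sum_i\bar g_i=m\nabla f(x_t)$, we obtain
$$x_{t+1}-x_t=-\frac{\eta m}{\sqrt t}Q_t\nabla f(x_t)+\frac{\eta^2}{t}Q_tY_t+O(t^{-3/2}),\qquad Y_t=\sum_{j<i}A_iQ_t\bar g_j .$$
Let $\mathbb E$ average over a uniform partition with $z_t$ fixed. Reversing the order preserves this law, and $u(x_t,S_t)=\mathbb E\sum_iA_iQ_t\bar g_i$. Hence
$$\mathbb EY_t=\frac12\mathbb E\sum_{j\ne i}A_iQ_t\bar g_j=\frac{m^2}{2}\nabla^2f(x_t)Q_t\nabla f(x_t)-\frac12u(x_t,S_t).$$
This proves (1) with $\xi_t=\eta^2Q_t(Y_t-\mathbb EY_t)$.

Next put $\zeta_t=\mathcal L\big(\sum_i\bar g_i\bar g_i^\top-\Sigma(x_t)\big)$. Then
$$(t+1)S_{t+1}-tS_t=\mathcal L(H_tH_t^\top)+\beta I=\Lambda(x_t)+\zeta_t+O(t^{-1/2}),\tag{4}$$
which proves (2). Note that $\zeta_t=0$ when $m=n$. ∎

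**Proof of Lemma 4.2.** Since $S^{-1/2}\in\mathcal A$ and $\mathcal L$ is the orthogonal projection onto $\mathcal A$, we have $\operatorname{tr}(S^{-1/2}\mathcal L(\Sigma))=\operatorname{tr}(S^{-1/2}\Sigma)$. This gives the first identity.

Let $\mathcal D_S$ be the derivative of $S\mapsto-S^{-1/2}$. It preserves $\mathcal A$. In an eigenbasis of $S$, with eigenvalues $s_i$, it multiplies entry $(i,j)$ by
$$\frac1{\sqrt{s_is_j}\,(\sqrt{s_i}+\sqrt{s_j})}.$$
So it is self-adjoint and positive definite. The gradient of $\operatorname{tr}(S^{-1/2}\Lambda)$ in $S$ is $-\mathcal D_S[\Lambda]$. That of $\operatorname{tr}S^{1/2}$ is $\frac12S^{-1/2}=\mathcal D_S[S]$. This gives the second identity.

Finally, differentiate $R(x)=\Psi(x,\Lambda(x))$ and use $\nabla_S\Psi(x,\Lambda(x))=0$. ∎

**Proof of Lemma 4.3.** We follow the curve of smallest gradients across level sets, a device of [20, 21], and then let $s\to\infty$. For $h\in(0,1)$ and $s\ge1$, define
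$$\mu(h,s)=\min\Big(\{1\}\cup\big\{\|\nabla U_s(z)\|:z\in K,\ |U_s(z)-\ell|=h\big\}\Big).$$
Where $\mu<1$, choose a minimizer $z(h,s)$ definably.

For fixed $s$, the set $\{h:\mu(h,s)<1\}$ consists of finitely many points and at most $N_0$ intervals on which each coordinate of $z(\cdot,s)$ is $C^1$ and monotone. Here $N_0$ does not depend on $s$. Differentiating $|U_s(z(h,s))-\ell|=h$ on these intervals gives $1\le\mu\,\|\partial_hz\|$. Therefore
$$\int_0^1\frac{dh}{\mu(h,s)}\le1+N_0N\operatorname{diam}K\qquad\text{for all }s\ge1 .$$

The limit $\mu_\infty(h)=\lim_{s\to\infty}\mu(h,s)$ exists by Lemma B.3(2) and is definable. By Fatou's lemma, $1/\mu_\infty$ is integrable. Lemma B.3(3) then gives $\mu_\infty(h)\sim Ah^r$ with $A>0$ and $r<1$. Choose $\theta\in(\max\{r,1/2\},1)$. For small $h$ we have $\mu_\infty(h)>h^\theta$, so
$$s(h)=\sup\big(\{1\}\cup\{s\ge1:\mu(h,s)\le h^\theta\}\big)$$
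is finite. It is definable, so $s(h)\le h^{-1/a}$ for some $a>0$ and all $h$ below some $h_0$.

Now let $h=|U_s(z)-\ell|\in(0,h_0)$. If $s\le s(h)$, then $h\le s^{-a}$. Otherwise $\|\nabla U_s(z)\|\ge\mu(h,s)>h^\theta$. Either case gives the claim. ∎

**Proof of Lemma 3.1.** *Part 1.* The case $\beta>0$ is immediate. In general,
$$G_{0,T+1}\succeq\sum_{t\le T}\Big(\mathcal L(g_1^tg_1^{t\top})+\tfrac\beta mI\Big).$$
The $t$-th summand has conditional mean $\Lambda(x_t)/m$, which is eventually at least $\kappa I$. By Lemma B.1 and Kronecker's lemma, the deviations from these means sum to $o(T)$ on almost every bounded run.

*Part 2.* Here constants do not depend on $\eta$ or on the run. Suppose $x_1,\dots,x_t\in\{f\le F\}$. For small $\eta$, all iterates of these epochs lie in a fixed ball. Epoch $s$ adds to $G$ a bounded matrix that is at least $\beta I$, and that equals $\Lambda(x_s)+O(\eta)$ when $m=n$. Hence $C^{-1}I\preceq S_s\preceq CI$ for $2\le s\le t$.

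As in the proof of Lemma 4.1, $x_{s+1}-x_s=-\eta ms^{-1/2}Q_s\nabla f(x_s)+O(\eta/s)$. For small $\eta$, it follows that
$$f(x_{s+1})-f(x_s)\le-\frac{\kappa\eta}{\sqrt s}\|\nabla f(x_s)\|^2+\frac{C\eta}{s}\|\nabla f(x_s)\|+\frac{C\eta^2}{s^2}\le C'\eta s^{-3/2}.$$
The first epoch changes $f$ by $O(\eta)$. Thus $f(x_{t+1})\le f(x_1)+C''\eta<F$, and induction completes the proof. ∎

## D Convergence of Shuffled AdaGrad

**Proof of Theorem 5.1.** By (1), $x_{t+1}-x_t=-\eta mt^{-1/2}Q_t\nabla f(x_t)+O(1/t)$. Taylor's formula and Young's inequality give
$$f(x_{t+1})\le f(x_t)-\kappa t^{-1/2}\|\nabla f(x_t)\|^2+C_0t^{-3/2}.\tag{5}$$
So $f(x_t)$ has a limit $f_\infty$, and
$$\sum_tt^{-1/2}\|\nabla f(x_t)\|^2<\infty.\tag{6}$$
By (6), some limit point is critical, so $f_\infty$ is a critical value.

Put $e_t=f(x_t)-f_\infty$. The classical Łojasiewicz inequality (Lemma 4.3 with $F_1=0$ and $s\to\infty$) gives $|e_t|^p\le\|\nabla f(x_t)\|^2$ for some $p\in(1,2)$. Set $h_t=At^{-1/p}$, where $\kappa A^p=C_0+1$. By (5),
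$$|e_t|\ge h_t\quad\Longrightarrow\quad e_{t+1}\le e_t-A^{-p}t^{-1/2}|e_t|^p\le e_t-t^{-3/2}.\tag{7}$$
We draw three consequences for large $t$.

- If $e_t\le-h_t$, then (7) keeps the sequence negative and decreasing forever. This contradicts $e_t\to0$.
- If $e_t\le2h_t$, then $e_{t+1}\le2h_{t+1}$. For $e_t\le h_t$, this follows from (5) and $t^{-3/2}=o(h_t)$. For $e_t\ge h_t$, it follows from (7) and $h_t-h_{t+1}=o(t^{-3/2})$.
- If $e_t>2h_t$ for all large $t$, then (7) and convexity give $e_{t+1}^{1-p}-e_t^{1-p}\ge(p-1)A^{-p}t^{-1/2}$. Hence $e_t=O(t^{-1/(2p-2)})=o(h_t)$, a contradiction.

Thus $|e_t|=O(t^{-1/2-a})$ with $a=1/p-1/2>0$.

Multiply (5) by $\sqrt t$ and sum by parts to get
$$\kappa\sum_{t\le T}\|\nabla f(x_t)\|^2\le C+C\sum_{t\le T}t^{-1/2}|e_t|+C_0\ln T=O(\ln T).$$
The bound on $\mathbb E_\tau\|\nabla f(x_\tau)\|$ follows by Cauchy–Schwarz. ∎

**Proof of Theorem 5.2.** Define
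$$V_t(x,S)=\sqrt t\,(f(x)-f_\infty)+c\,\Psi(x,S),\qquad L_t=V_t(z_t),\qquad W_t=\nabla V_t(z_t),$$
where the gradient is taken in $\mathbb R^d\times\mathcal A$. Although $f_\infty$ depends on the future, $W_t$ does not involve it and is $\mathcal F_t$-measurable. By Theorem 5.1, $L_t$ is bounded. Also $\|W_t\|=\sqrt t\,\|\nabla f(x_t)\|+O(1)$.

*Step 1: descent.* Put $\varepsilon_t=(\xi_t,\zeta_t)$. Lemmas 4.1 and 4.2 give
$$z_{t+1}-z_t=-\frac1tM_tW_t+\frac{\varepsilon_t}{t}+O\big(t^{-3/2}(1+\|W_t\|)\big),\qquad M_t=\operatorname{diag}\Big(\eta mQ_t,\ \tfrac2c\mathcal D_{S_t}^{-1}\Big).\tag{8}$$
The operators $M_t$ are uniformly bounded and uniformly positive definite.

The Hessian of $V_t$ is $O(\sqrt t)$ on $K$. So the second-order Taylor remainder of $V_t$ along the step (8) is $O(t^{-3/2}(1+\|W_t\|^2))$. By Theorem 5.1,
$$V_{t+1}(z_{t+1})-V_t(z_{t+1})=(\sqrt{t+1}-\sqrt t)\,e_{t+1}=O(t^{-1-a}).$$
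Decreasing $a$ so that $a\le1/4$, we obtain
$$L_{t+1}-L_t\le-\frac\kappa t\|W_t\|^2+\frac1t\langle W_t,\varepsilon_t\rangle+Ct^{-1-a}.\tag{9}$$

*Step 2: noise.* By (6), $\sum t^{-3/2}\|W_t\|^2<\infty$. On $K$, the noise $\varepsilon_t$ is bounded uniformly over all partitions. Lemma B.1 therefore shows that both
$$\sum_t\frac{\varepsilon_t}t\qquad\text{and}\qquad\sum_tt^{-3/4}\langle W_t,\varepsilon_t\rangle$$
converge on almost every regular run. Fix such a run. Summation by parts gives $\sum_{t\ge k}t^{-1}\langle W_t,\varepsilon_t\rangle=O(k^{-1/4})$.

Adding to $L_k$ the tail sums of the last two terms of (9) produces a bounded, nonincreasing sequence. Hence $L_k$ has a limit $L_\infty$, and
$$\kappa\sum_{t\ge k}\frac{\|W_t\|^2}{t}\le L_k-L_\infty+Ck^{-a}.\tag{10}$$

*Step 3: summable drift.* Apply Lemma 4.3 with $F_0=c\Psi$, $F_1=f-f_\infty$, $s=\sqrt k$ and $\ell=L_\infty$. After decreasing $a$ again, (10) gives
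$$E_k:=k^{-a}+\sum_{t\ge k}\frac{\|W_t\|^2}{t}\le C\big(\|W_k\|^{1/\theta}+k^{-a}\big).$$
Put $N_k=(\|W_k\|^2+k^{-a})^{1/2}$. Since $\theta>1/2$, we have $E_k^\theta\le CN_k$. Also $E_k-E_{k+1}\ge N_k^2/(Ck)$. By concavity,
$$E_k^{1-\theta}-E_{k+1}^{1-\theta}\ge(1-\theta)\frac{E_k-E_{k+1}}{E_k^\theta}\ge\frac{N_k}{C'k}.$$
Summing gives $\sum\|W_k\|/k<\infty$. All three terms on the right of (8) now have convergent sums, so $z_t$ converges to some $(x^*,S^*)\in K$.

*Step 4: the limit.* Since $\sum1/t$ diverges, $W_t\to0$ along a subsequence. Its $x$-component gives $\nabla f(x^*)=0$, and its $S$-component gives $S^*=\Lambda(x^*)$. This proves part 1.

By Lemma 4.2, $u(x_t,S_t)\to\nabla R(x^*)$. Hence $\Delta_t=\sqrt t\,\nabla f(x_t)+c\nabla R(x^*)$ satisfies $\|\Delta_t\|\le\|W_t\|+o(1)$. Kronecker's lemma and (10) give $\sum_{t\le T}\|\Delta_t\|^2=o(T)$, which is part 2.

It follows that $\sum_{t\le T}\|\Delta_t\|=o(T)$. Summation by parts then gives
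$$\sum_{t\le T}t^{-1/2}\|\Delta_t\|=o(\sqrt T),\qquad\sum_{t\le T}t^{-1}\|\Delta_t\|=o(\ln T).$$
Part 3 follows from $\|\nabla f(x_t)\|=t^{-1/2}\big(c\|\nabla R(x^*)\|+O(\|\Delta_t\|)\big)$ and $\sum_{t\le T}t^{-1/2}\sim2\sqrt T$. ∎

**Proof of Corollary 5.3.** Take $y_k$ and $\lambda_k$ as in (3).

*Part 1.* Let $\nu_k$ be the displacement of $y_k$ from a nearest point of $M$. Then $\nabla f(y_k)=\nabla^2f(x^*)\nu_k+o(\|\nu_k\|)$. Since $\nu_k$ is normal to $M$, we have $\|\nabla^2f(x^*)\nu_k\|\ge\kappa\|\nu_k\|$ for large $k$. So $\lambda_k\nu_k$ is bounded, and $\nabla R(x^*)$ lies in the range of $\nabla^2f(x^*)$. That range is $(T_{x^*}M)^\perp$.

*Part 2.* Take the inner product of (3) with $v(y_k)$.

*Part 3.* By (3) and convexity,
$$\langle\nabla R(x^*),y-x^*\rangle=\lim_k\lambda_k\langle\nabla f(y_k),y_k-y\rangle\ge0 .$$
Each projection has the form $\mathcal L(X)=\sum_lP_lXP_l^\top$ with fixed matrices $P_l$. For quadratic $f_i$, it follows that $\Lambda(x)=Z(x)Z(x)^\top$ with $Z$ affine in $x$. Then $R=\|Z\|_*$ is convex, so the inequality implies global minimality. ∎

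## E Construction of the Counterexamples

### E.1 Proof of Theorem 6.1

The critical points of $f$ are the circle $M=\{\rho=1,w=0\}$, where $f=0$, and the origin, where $f=1$. We use the components $f\pm h_j$ for $j=1,\dots,7$, so that
$$\Sigma=14\,\nabla f\nabla f^\top+2\sum_j\nabla h_j\nabla h_j^\top .$$
With $\Lambda$ taken for SHAdaGrad, define on $M$
$$\omega(\phi)=\operatorname{tr}\big(\Lambda^{-1/2}\,\partial_\phi\Sigma\big).$$
We make $\omega$ positive everywhere, and then show that it must vanish at any limit.

*Step 1: a closed loop of spectra.* Suppose that $\Sigma$ has positive eigenvalues $\lambda_1,\lambda_2,\lambda_3$ in a smooth orthonormal frame along $M$. Put
$$X=\frac{\lambda_1+\lambda_2+\lambda_3}{\Gamma},\qquad s_j=\sqrt{\lambda_j+X},\qquad Y=\sum_j\frac1{s_j},\qquad Z=2\sum_js_j .$$
Then $X=\sum_js_j^2/(\Gamma+3)$ and $\lambda_j=s_j^2-X$. Rotation of the frame adds to $\partial_\phi\Sigma$ a commutator with $\Sigma$, which has zero trace against $\Lambda^{-1/2}$. Hence
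$$\omega=\sum_j\frac{\lambda_j'}{s_j}=Z'-YX' .$$

Up to a nonzero factor, the Jacobian determinant of $s\mapsto(X,Y,Z)$ is
$$(s_1s_2+s_1s_3+s_2s_3)\prod_{i<j}(s_i-s_j).$$
So $(X,Y,Z)$ are local coordinates on the space of spectra near $\lambda=(1,2,3)$. Let $(X_0,Y_0,Z_0)$ correspond to that point. For small $r>0$, take the closed curve
$$X=X_0+r\cos\phi,\qquad Y=Y_0+r\sin\phi,\qquad Z=Z_0+Y_0r\cos\phi+\tfrac{r^2}{4}\sin2\phi .$$
It defines smooth, positive, periodic functions $\lambda_j(\phi)$, for which
$$\omega=\tfrac{r^2}2\cos2\phi+r^2\sin^2\phi=\tfrac{r^2}{2}.$$

*Step 2: realization by polynomials.* Put $a_j=\sqrt{\lambda_j/2}$, and let $\bar a$ be the mean of $a_3$ over a period. Near $M$, define real functions by
$$h_1=a_1(\phi)(\rho-1),\qquad h_2=a_2(\phi)\,w,\qquad h_3+\mathrm ih_4=\bar a\exp\Big(\frac{\mathrm i}{\bar a}\int_0^\phi a_3\Big),$$
and let $h_5=h_6=h_7=0$. These functions are smooth and single valued. On $M$, the matrix $\Sigma$ has eigenvalues $\lambda_1,\lambda_2,\lambda_3$ in the radial, vertical and tangential directions.

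The function $\omega$ depends continuously on the first two derivatives of the $h_j$ on $M$. Replace $h_1,\dots,h_4$ by polynomials sufficiently close in $C^2$ near $M$. Replace $h_5,h_6,h_7$ by $\epsilon$ times the three Cartesian coordinates, with $\epsilon>0$ small. Then $\omega$ remains positive, and $\Sigma\succeq2\epsilon^2I$ on all of $\mathbb R^3$.

By Lemma 3.1(2) with $F=1$, every run is regular for small $\eta$, and $\sup_tf(x_t)<1$. Theorem 5.1 then gives $f(x_t)\to0$. Theorem 5.2 gives convergence of the projection methods.

*Step 3: SHAdaGrad has no limit.* Let $v=\partial_\phi$ be the rotation field, so that $\langle v,\nabla f\rangle\equiv0$. Put $p_t=S_t^{1/2}v(x_t)$. By Lemma B.1, $\sum\langle p_t,\xi_t\rangle/t$ converges almost surely. Consider a run on which it does, and suppose $x_t\to x^*$.

Then $x^*\in M$, and $S_t\to\Lambda(x^*)$ by (4). Therefore $2\langle v(x_t),u(x_t,S_t)\rangle$ tends to the value $\omega^*>0$ of $\omega$ at $x^*$. Take the inner product of (1) with $p_t$. The term containing $\sqrt t\,\nabla f$ vanishes, and the remainder is summable by (6). Thus
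$$\sum_{t\le T}\langle p_t,x_{t+1}-x_t\rangle=-\Big(\frac{\eta^2\omega^*}{4}+o(1)\Big)\ln T .\tag{11}$$

On the other hand, (1) and (2) give $\|p_{t+1}-p_t\|=O(\|\nabla f(x_t)\|^2+1/t)$. By Theorem 5.1, these increments sum to $O(\ln T)$. Summation by parts shows that the left side of (11) equals
$$O(1)-\sum_{t<T}\langle p_{t+1}-p_t,\ x_{t+1}-x^*\rangle=o(\ln T).$$
This contradicts (11). ∎

### E.2 Proof of Theorem 6.2

*Step 1: exact recursions.* Number the individual steps by $k\ge1$. The gradient at $(y_k,w_k)$ is $s_k(y_k,1)$, where $s_k=\pm1$ and $s_{k+1}=-s_k$ for odd $k$. Write the accumulator, including the $k$-th gradient, as
$$(k+1)\begin{pmatrix}\mu_k^2+\sigma_k^2&\mu_k\\ \mu_k&1\end{pmatrix},\qquad\sigma_k>0,\quad\mu_0=0,\quad\sigma_0=1 .$$
Define
$$\alpha_k=\frac1{k+1},\qquad r_k=\frac{y_k-\mu_{k-1}}{\sigma_{k-1}},\qquad\hat r_k=\frac{y_k-\mu_k}{\sigma_k},\qquad q_k=\hat r_k+y_k,$$
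$$\tau_k=\sqrt{(k+1)\big(\mu_k^2+(1+\sigma_k)^2\big)},\qquad\chi_k=\frac{\eta}{\tau_k\sigma_k},\qquad\gamma_k=(1+\sigma_k)\chi_k .$$
The accumulator update reads
$$\mu_k=\mu_{k-1}+\alpha_k\sigma_{k-1}r_k,\qquad\sigma_k^2=\sigma_{k-1}^2(1-\alpha_k)(1+\alpha_kr_k^2),\qquad\hat r_k=r_k\sqrt{\frac{1-\alpha_k}{1+\alpha_kr_k^2}} .\tag{12}$$
In particular, $(k+1)\sigma_k^2\ge1$, so $\chi_k\le\eta$.

A positive definite $2\times2$ matrix $N$ with determinant $\sigma^2$ satisfies $N^{-1/2}=(\operatorname{adj}N+\sigma I)/(\sigma\sqrt{\operatorname{tr}N+2\sigma})$. Hence
$$y_{k+1}=y_k-\frac{s_k\eta q_k}{\tau_k},\qquad w_{k+1}=w_k-\frac{s_k\eta(1+\sigma_k-\mu_k\hat r_k)}{\tau_k},\qquad r_{k+1}=\hat r_k-s_k\chi_kq_k .\tag{13}$$

*Step 2: an invariant region.* Shrink $\epsilon$ if necessary, and choose $\lambda$ with $\ell:=|y_1|+\epsilon<\lambda<1$. Put $\nu=(1-\lambda^2)/2$. We prove by induction that
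$$|r_k|\le\lambda,\qquad|y_k-y_1|\le\epsilon .\tag{14}$$
In this step, estimates hold for all $k$ and constants do not depend on $\eta$.

While (14) holds, we have $|\mu_k|\le1$, $|q_k|\le2$ and $\sigma_k^2\le(1-2\nu\alpha_k)\sigma_{k-1}^2$. Thus $\sigma_k\le1$ and $\sigma_k=O(k^{-\nu})$. By (12) and (13), one step increases $|r_k|$ by at most $2\eta$, and
$$\chi_{k+1}=\chi_k(1+O(\alpha_k)),\qquad q_k=r_k+y_k+O(\alpha_k),\qquad q_{k+1}=(1-s_k\gamma_k)q_k+O(\alpha_k).\tag{15}$$
For odd $k$, it follows that
$$r_{k+2}=\hat r_k+(\hat r_{k+1}-r_{k+1})-\chi_k\gamma_k(r_k+y_k)+O(\eta\alpha_k).$$

Suppose $r_k\ge\ell$. Then $r_k+y_k\ge0$ and $\hat r_k\le r_k-\ell\alpha_k/2$. Also $r_{k+1}\ge\ell/2-2\eta>0$, so $0\le\hat r_{k+1}\le r_{k+1}$. For small $\eta$ we conclude that $-2\eta\le r_{k+2}\le r_k$. The case $r_k\le-\ell$ is symmetric.

So an epoch that starts with $|r_k|\ge\ell$ ends with $|r_{k+2}|\le|r_k|$. Since $|r_1|=|y_1|<\ell$, we obtain $|r_k|\le\ell+6\eta\le\lambda$.

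For the second bound in (14), fix an integer $k_0$. The first $k_0$ steps move $y$ by $O(k_0\eta)$, so $\mu_{k_0}=y_1+O(k_0\eta+1/k_0)$. For $k>k_0$, (12) gives
$$y_k=\mu_{k_0}+\sum_{j=k_0+1}^{k-1}\alpha_j\sigma_{j-1}r_j+\sigma_{k-1}r_k=y_1+O(k_0\eta+k_0^{-\nu}).$$
Choosing $k_0$ large and then $\eta$ small closes the induction. The same estimates show that $\mu_k$ has bounded variation and that $y_k$ converges.

*Step 3: convergence of $w_k$.* For odd $k$, (15) gives $q_{k+2}=(1-\gamma_k^2)q_k+O(1/k)$, where $\kappa\eta^2k^{2\nu-1}\le\gamma_k^2\le1$. By Lemma B.2, $q_k=O(k^{-2\nu})$ along odd $k$. By (13),
$$(w_{k+1}-w_k)+\mu_k(y_{k+1}-y_k)=-s_k\eta\,\psi_k,\qquad\psi_k=\frac{1+\sigma_k+\mu_ky_k}{\tau_k}.$$
Here $\psi_k\to0$ and $\psi_{k+1}-\psi_k=O(k^{-3/2}+|q_k|/k)$. Pairing the two steps of each epoch shows that $\sum s_k\psi_k$ converges. The series $\sum\mu_k(y_{k+1}-y_k)$ converges by summation by parts. Hence $w_k$ converges, and (14) gives $|y^*-y_1|\le\epsilon$. ∎
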